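# Gaussian Graphical Model Selection from Size Constrained Measurements with Quasi-Polynomial Dependence on the Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a Gaussian graphical model with $p$ vertices and maximum degree $d$ when at most $r$ variables can be measured together. If the model is strongly faithful and its low order partial correlations are bounded away from $\pm1$, pairwise measurements are known to suffice, at a cost that is exponential in $d$. We reduce this exponential factor to $\exp(O(\log^3 d\,\log\log d))$. We also remove the faithfulness assumption and replace exhaustive search by $p$ linear programs. The main step is an inequality showing that bounded partial correlations alone keep conditional variances from being exponentially small. We then extend the guarantee to every $r$. Finally, we prove lower bounds for interactive algorithms. They show that our dependence on $p$, $r$, the edge strength and the confidence is optimal, and that a power of $d$ is unavoidable whose exponent diverges as the bound on the partial correlations approaches one.**

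***Index Terms*—Gaussian graphical models, sample complexity, partial correlations, conditional variance, active learning**

## I. Introduction

The graph of a Gaussian graphical model records which variables interact once all the others are accounted for. Most methods for learning this graph expect each sample to contain every variable. In neural recordings and sensor networks, however, the instrument may only reach a few variables at a time. One then has to detect conditional independence among variables that are never seen together.

Dasarathy [1] formalized this problem and showed that measuring pairs is enough. Suppose that the model is faithful to a graph of maximum degree $d$, and that every nonzero partial correlation of order at most $d$ has magnitude between $m$ and $M<1$. Theorem 1 of [1] recovers the graph with probability $1-\delta$ from
$$C_0^{\,d}\binom p2\log\left(\frac{p^2}{\delta}\log\frac{\binom p2}{\delta}\right)\tag{1}$$
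scalar samples, where $C_0>1$ depends on $m$ and $M$. The exponential factor appears because the analysis lets the estimation error grow by a constant factor with each conditioning variable.

To our knowledge, this factor has not been improved under these assumptions. The methods of [2], [3] need no bound on the condition number, but they use complete samples. Estimators that work from entrywise covariance estimates [4] have been adapted to missing data [5] and to uneven measurement patterns that include ours [6]. Their guarantees involve incoherence, eigenvalue or norm parameters of the model, and the elementary bounds on the last two in terms of $M$ are again exponential in $d$. Other related work treats pairs that are never observed [7], or recovery from few covariance queries for special classes of graphs [8].

In this paper we show that the exponential growth cannot actually occur. Conditioning on one variable may shrink a variance by the factor $1-M^2$, so it appears that conditioning on $d$ variables could shrink it by $(1-M^2)^d$. We prove that the total loss is at most quasi-polynomial in $d$. Combined with the estimator of [4], this replaces (1) by
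$$\exp\left(O\left(\frac{\log^3d\,\log\log d}{1-M}\right)\right)\frac{p^2}{m^2}\log\frac p\delta .$$
The assumptions are strictly weaker than those of [1], and contain no eigenvalue or incoherence condition. We then treat general $r$, and close with lower bounds that hold even for interactive algorithms. These leave open whether the true dependence on $d$ is polynomial for each fixed $M$.

## II. Problem Setup and Notation

Let $X\sim\mathcal N(0,\Sigma)$ take values in $\mathbb R^p$, with $\Sigma$ positive definite. Write $Z_i=X_i/\sqrt{\Sigma_{ii}}$, let $R$ be the covariance matrix of $Z$, and put $\Theta=R^{-1}$. The graph $G=([p],E)$ has an edge $\{i,j\}$ exactly when $\Theta_{ij}\neq0$. We write $N(i)$ for the neighborhood of $i$ and assume $|N(i)|\le d$, where $d\ge1$. The correlation of $X_i$ and $X_j$ given $X_S$ is denoted $\rho_{ij|S}$. In this notation $i\ne j$ and $S$ contains neither. Logarithms are natural unless a base is shown.

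We will use two standard consequences of the regression $Z_i=-\sum_{j\in N(i)}(\Theta_{ij}/\Theta_{ii})Z_j+\text{noise}$. First,
$$\operatorname{Var}(Z_i\mid Z_{N(i)})=1/\Theta_{ii}.\tag{2}$$
Second, whenever $S\supseteq N(i)\setminus\{j\}$,
$$\frac{\rho_{ij|S}^2}{1-\rho_{ij|S}^2}=\frac{\Theta_{ij}^2}{\Theta_{ii}}\operatorname{Var}(Z_j\mid Z_S).\tag{3}$$

Following [1], an *$r$-constrained algorithm* chooses sets $S_1,S_2,\dots$ of size at most $r$ and observes a fresh copy of $X_{S_t}$ for each. Its cost is the number of scalars $n_{\rm tot}=\sum_t|S_t|$. It is *interactive* if $S_t$ may depend on earlier observations.

**Definition 1** ($r$-Sample Complexity). *The $r$-sample complexity of a class of models at level $\delta$ is the least $n_0$ for which some $r$-constrained algorithm, possibly randomized and interactive, always has $n_{\rm tot}\le n_0$ and satisfies $\mathbb P[\widehat E\ne E]\le\delta$ for every model in the class.*

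Our classes are described by $d$ and two known parameters $m,M\in(0,1)$. Throughout, we set
$$K=\frac{1+M}{1-M},\qquad \ell=\log_2(2d+2),$$
$$V_d=\min\Big\{(1-M^2)^{-d},\ \exp\big(150K\ell^3\log(25\ell)\big)\Big\},\qquad L=(d+1)V_d.\tag{4}$$

## III. The Case of $r=2$

We begin with pairwise measurements. The algorithm estimates each correlation from the signs of the observations, and then applies the CLIME linear program of Cai, Liu and Luo [4]. Both steps are standard. What is new is the proof that the value of $L$ in (4) is large enough.

---
**Algorithm 1**

**Input:** $d,m,M,\delta$.

1. Set $\eta=m/(5L^2)$ and $n=\lceil5\eta^{-2}\log(p^2/\delta)\rceil$.
2. Measure each pair $\{i,j\}$ a total of $n$ times, and let $\bar s_{ij}$ be the average of $\operatorname{sign}(X_iX_j)$. Set $\widehat R_{ij}=\sin(\pi\bar s_{ij}/2)$ and $\widehat R_{ii}=1$.
3. For each $i$, let $\widehat\theta^{(i)}$ minimize $\|\theta\|_1$ subject to $\|\widehat R\theta-e_i\|_\infty\le L\eta$. If this is infeasible, set $\widehat\theta^{(i)}=0$.
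4. Return $\widehat E=\{\{i,j\}:i<j,\ |\widehat\theta^{(i)}_j|>m/2\}$.

---

We make the following assumptions.

**(B1)** $|\rho_{ij|S}|\le M$ for all $i,j$ and all $S$ with $|S|\le d$.

**(B2)** $|\rho_{ij|N(i)\setminus\{j\}}|\ge m$ for all $i$ and all $j\in N(i)$.

Assumption (A1) of [1] is faithfulness. Assumption (A2) of [1], which follows [9], consists of (B1) and the requirement that *every* nonzero partial correlation of order at most $d$ has magnitude at least $m$. Together they imply (B1) and (B2). The converse fails, since (B2) involves only two conditioning sets per edge and none for non-edges. For example, the precision matrix $I+\mathbf 1\mathbf 1^\intercal$ on $d+1$ vertices satisfies (B1) and (B2) with $m=M=1/2$, although its marginal correlations equal $-1/(d+1)$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and assume (B1) and (B2). Algorithm 1 returns $\widehat E=E$ with probability at least $1-\delta$, and it uses*
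$$n_{\rm tot}\le126\,L^4\,\frac{p^2}{m^2}\log\frac{p^2}{\delta}\tag{5}$$
*scalar samples. For $d\ge3$ we have $L^4\le\exp\big(C\log^3d\,\log\log d/(1-M)\big)$, where $C$ is an absolute constant.*

The constants have not been optimized, and the second term in the definition of $V_d$ is the smaller one only for very large $d$. The theorem rests on the following inequality, which we prove in Section IV. It involves no graph.

**Theorem 2.** *Let $(Z_1,\dots,Z_k)$ be a nondegenerate Gaussian vector with unit variances, where $k\le d+1$. Suppose that all its partial correlations, of every order, have magnitude at most $M$. Then*
$$\operatorname{Var}(Z_i\mid Z_{[k]\setminus\{i\}})\ge1/V_d\qquad\text{for every }i\in[k].$$

*Proof of Theorem 1:* We first translate the assumptions into bounds on $\Theta$.

**Lemma 1.** *Every column of $\Theta$ has $\ell_1$ norm at most $L$, and $|\Theta_{ij}|\ge m$ for every edge $\{i,j\}$.*

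*Proof:* By (B1), Theorem 2 applies to the variables indexed by $\{i\}\cup N(i)$. With (2), this gives $1\le\Theta_{ii}\le V_d$. Positive definiteness then gives $|\Theta_{ij}|\le V_d$, and each column has at most $d+1$ nonzero entries. For an edge, take $S=N(i)\setminus\{j\}$ in (3). The left side is at least $m^2$ and the right side is at most $\Theta_{ij}^2$. ■

Next we control the estimated correlations.

**Lemma 2.** *With probability at least $1-\delta$, we have $|\widehat R_{ij}-R_{ij}|\le\eta$ for all $i,j$.*

*Proof:* Sheppard's formula [10] states that $\mathbb E\operatorname{sign}(X_iX_j)=\frac2\pi\arcsin R_{ij}$. Since the sine is 1-Lipschitz, Hoeffding's inequality gives
$$\mathbb P\big[|\widehat R_{ij}-R_{ij}|>\eta\big]\le2e^{-2n\eta^2/\pi^2}\le2\delta/p^2 .$$
A union bound over the pairs finishes the proof. ■

Work on the event of Lemma 2, and let $\theta^{(i)}$ be column $i$ of $\Theta$. This column is feasible in Step 3, because
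$$\|\widehat R\theta^{(i)}-e_i\|_\infty=\|(\widehat R-R)\theta^{(i)}\|_\infty\le L\eta .$$
Hence $\|\widehat\theta^{(i)}\|_1\le L$, and so $\|R\widehat\theta^{(i)}-e_i\|_\infty\le2L\eta$. Multiplying by the symmetric matrix $\Theta$ gives
$$\|\widehat\theta^{(i)}-\theta^{(i)}\|_\infty\le2L^2\eta=2m/5 .$$
By Lemma 1, thresholding at $m/2$ recovers $E$. Finally, $n_{\rm tot}=np(p-1)$ and $n\le126L^4m^{-2}\log(p^2/\delta)$, which gives (5). The bound on $L^4$ is read off from (4). ■

*Remark.* Under (A1) and (A2), Theorem 2 also gives a quasi-polynomial guarantee for the exhaustive search of [1]. For $|A|\le d+2$, it yields $\lambda_{\min}(R_{AA})\ge1/\operatorname{tr}(R_{AA}^{-1})\ge1/((d+2)V_{d+1})$. Entrywise accuracy $\gamma/((d+2)^2V_{d+1})$ therefore implies $(1-\gamma)R_{AA}\preceq\widehat R_{AA}\preceq(1+\gamma)R_{AA}$. Schur complements inherit these inequalities, so each partial correlation of order at most $d$ is estimated to within $2\gamma/(1-\gamma)$. For $\gamma=m/6$ this is less than $m/2$, and every test with threshold $m/2$ is correct.

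## IV. Conditional Variances under Bounded Partial Correlations

This section proves Theorem 2. Here $R$ denotes the covariance matrix of $(Z_1,\dots,Z_k)$, and we may assume $k\ge2$. For $f\in\mathbb R^k$, define
$$\|f\|^2=f^\intercal Rf=\operatorname{Var}\Big(\sum_af_aZ_a\Big).$$
The conditional variance of $Z_i$ given the other variables is the minimum of $\|f\|^2$ subject to $f_i=1$.

If one coefficient of $f$ is much larger than all the others, then $\|f\|$ cannot be much smaller than that coefficient. We will show that (B1) lets us concentrate the coefficients of any vector at a controlled cost in norm. The first step is to flip the relative sign of two coefficients while controlling every other coefficient individually.

**Lemma 3.** *For every $f\in\mathbb R^k$ and $i\ne j$, there is $g\in\mathbb R^k$ such that*
$$g_i=f_i,\qquad g_j=-f_j,\qquad |g_a|\le\sqrt K\,|f_a|\ \text{ for all }a,\qquad\|g\|\le\sqrt K\,\|f\| .$$

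*Proof:* Let $I=\{i,j\}$ and $U=\{a\notin I:f_a\ne0\}$. All vectors in this proof are supported on $I\cup U$. Put $z=(f_i,f_j)^\intercal$ and $\tilde z=(f_i,-f_j)^\intercal$. For $S\subseteq U$, let $Q_S=\operatorname{Cov}(Z_I\mid Z_S)$. Since $|\rho_{ij|S}|\le M$,
$$\tilde z^\intercal Q_S\tilde z\le(1+M)\,z^\intercal\operatorname{diag}(Q_S)\,z\le K\,z^\intercal Q_Sz.\tag{6}$$

Let $D$ be a nonnegative diagonal matrix indexed by $U$, and set
$$Q(D)=R_{II}-R_{IU}(R_{UU}+D)^{-1}R_{UI}.$$
Completing the square shows that, for $x\in\mathbb R^2$,
$$x^\intercal Q(D)x=\min_{g_I=x}\Big\{\|g\|^2+\sum_{a\in U}D_ag_a^2\Big\}.\tag{7}$$

The matrix $Q(D)$ is a convex combination of the matrices $Q_S$. This is a form of a known identity for determinantal point processes [11], [12], and it can be checked directly. Put $w_S=\det(R_{SS})\prod_{a\in U\setminus S}D_a\ge0$. Expanding determinants in the entries of $D$ gives $\det(R_{UU}+D)=\sum_Sw_S$ and, for $b,c\in I$,
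$$\det(R_{UU}+D)\,Q(D)_{bc}=\det\begin{pmatrix}R_{bc}&R_{bU}\\R_{Uc}&R_{UU}+D\end{pmatrix}=\sum_{S\subseteq U}w_S\,(Q_S)_{bc}.$$
Thus (6) implies $\tilde z^\intercal Q(D)\tilde z\le Kz^\intercal Q(D)z$.

Now let $g$ minimize $\|g\|^2$ subject to $g_I=\tilde z$ and $g_a^2\le Kf_a^2$ for $a\in U$. This convex program is strictly feasible at $g_U=0$. It therefore has Lagrange multipliers $D_a\ge0$, for which $g$ attains (7) with $x=\tilde z$ and $D_ag_a^2=KD_af_a^2$. Consequently,
$$\|g\|^2+K\sum_{a\in U}D_af_a^2=\tilde z^\intercal Q(D)\tilde z\le Kz^\intercal Q(D)z\le K\|f\|^2+K\sum_{a\in U}D_af_a^2 .$$
The last step uses $f$ as a candidate in (7). Cancelling the sums completes the proof. ■

Lemma 3 may enlarge coefficients by the factor $\sqrt K$. We next remove this factor at the price of a larger norm. The argument resembles the amplification of a weak test between two hypotheses by repetition.

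**Lemma 4.** *For every $f\in\mathbb R^k$, $i\ne j$ and integer $T\ge1$, there are $h\in\mathbb R^k$ and $\beta\in[1-e^{-T/(2K)},1]$ such that*
$$h_i=\beta f_i,\qquad h_j=-\beta f_j,\qquad|h_a|\le|f_a|\ \text{ for all }a,\qquad\|h\|\le2^{T/2}\|f\| .$$

*Proof:* Let $\xi_1,\dots,\xi_T$ be independent uniform signs. Starting from $f^{(0)}=f$, let $g^{(t)}$ be the vector that Lemma 3 assigns to $f^{(t-1)}$ and the pair $i,j$, and put
$$f^{(t)}=f^{(t-1)}+\xi_t\,g^{(t)}/\sqrt K .$$
This sequence is a martingale. Each step multiplies each coordinate by a number in $[0,2]$, so no coordinate reverses its sign. Hence $\mathbb E|f^{(T)}_a|=|f_a|$ for all $a$. Also,
$$\mathbb E\|f^{(t)}\|^2=\mathbb E\|f^{(t-1)}\|^2+\mathbb E\|g^{(t)}\|^2/K\le2\,\mathbb E\|f^{(t-1)}\|^2 .$$

The two distinguished coordinates are $f^{(T)}_i=W_+f_i$ and $f^{(T)}_j=W_-f_j$, where $W_\pm=\prod_t(1\pm\xi_t/\sqrt K)$. Let $s=\operatorname{sign}(W_+-W_-)$, with $s=0$ in case of a tie, and define
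$$h=\mathbb E\big[s\,f^{(T)}\big].$$
The bounds on $|h_a|$ and $\|h\|$ follow from Jensen's inequality. Negating all the $\xi_t$ exchanges $W_+$ and $W_-$, so $\beta:=\mathbb E[sW_+]=-\mathbb E[sW_-]$. Since $\mathbb EW_\pm=1$,
$$\beta=\tfrac12\,\mathbb E|W_+-W_-|=1-\mathbb E\min(W_+,W_-).$$
Finally, $0\le\min(W_+,W_-)\le\sqrt{W_+W_-}=(1-1/K)^{T/2}\le e^{-T/(2K)}$. ■

We now apply Lemma 4 to a vector that optimally trades concentration against norm.

*Proof of Theorem 2:* The lower bound $(1-M^2)^d$ follows by iterating the identity
$$\operatorname{Var}(Z_i\mid Z_{S\cup\{j\}})=(1-\rho_{ij|S}^2)\operatorname{Var}(Z_i\mid Z_S).$$
For the quasi-polynomial bound, set
$$q=\frac1\ell\le\frac12,\qquad T=\lceil2K\log(25\ell)\rceil,\qquad B=3\cdot2^{T/2},\qquad\varepsilon=\frac{q^2}{100\log B}.$$
For $f\ne0$, define
$$\Phi(f)=\sum_a|f_a|^q,\qquad\Psi(f)=\max_{a\ne b}\big(|f_a|^{2q}+|f_b|^{2q}\big)^{1/2},\qquad J(f)=\frac{\Phi(f)}{\Psi(f)}\left(\frac{\|f\|}{\|f\|_\infty}\right)^{\varepsilon}.$$
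Note that $1\le\Phi/\Psi\le k$. The function $J$ is continuous and invariant under scaling, so it has a minimizer $f$. Let $i$ and $j$ index the largest and second largest coordinates of $f$ in magnitude, and normalize so that $|f_i|=1$. We claim that
$$|f_j|<\frac1{2d+2}.\tag{8}$$

Suppose that (8) fails. Then $y=|f_j|^q$ lies in $[1/2,1]$, and $\Psi(f)=\sqrt{1+y^2}$. Take $h$ and $\beta$ from Lemma 4. Our choice of $T$ gives $\beta\ge1-q/25$.

We compare $f$ with the three vectors $h$, $f^+=f+h/2$ and $f^-=f-h/2$. Each such vector $u$ satisfies $\|u\|\le\frac32\,2^{T/2}\|f\|$ and $\|u\|_\infty\ge|u_i|\ge1/2$, so $\|u\|/\|u\|_\infty\le B\|f\|$. Since $J(u)\ge J(f)$ and $B^\varepsilon=e^{q^2/100}$,
$$\frac{\Phi(u)}{\Phi(f)}\ge e^{-q^2/100}\,\frac{\Psi(u)}{\Psi(f)}\qquad\text{for }u\in\{h,f^+,f^-\}.\tag{9}$$

*Step 1: $|h|$ is close to $|f|$ on average.* On the support of $f$, put $\phi_a=h_a/f_a\in[-1,1]$. Let $\mathbb E_\mu$ denote averaging with the weights $\mu_a=|f_a|^q/\Phi(f)$. Since $\Psi(h)\ge\beta^q\Psi(f)$, inequality (9) gives $\mathbb E_\mu|\phi|^q\ge e^{-q^2/100}\beta^q$. By Jensen's inequality,
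$$\mathbb E_\mu|\phi|\ge\beta e^{-q/100}\ge1-\frac q{25}-\frac q{100}=1-\frac q{20}.\tag{10}$$

*Step 2: an upper bound on the average of $\Phi(f^\pm)$.* Let
$$\omega(x)=\tfrac12\big[(1+x/2)^q+(1-x/2)^q\big],\qquad\alpha=\omega(\beta).$$
The function $\omega$ is even, and $-q/2\le\omega'\le0$ on $[0,1]$. Hence $\omega(1)\le\alpha\le1$, and $\omega(x)\le\alpha+\frac q2(1-|x|)$ on $[-1,1]$. By (10),
$$\frac{\Phi(f^+)+\Phi(f^-)}{2\Phi(f)}=\mathbb E_\mu\,\omega(\phi)\le\alpha+\frac{q^2}{40}.\tag{11}$$

*Step 3: a lower bound on the average of $\Psi(f^\pm)$.* Let
$$\gamma=\tfrac12\big[(1+\beta/2)^q-(1-\beta/2)^q\big]=\frac q2\int_{1-\beta/2}^{1+\beta/2}x^{q-1}\,dx\ge\frac{q\beta}2,$$
where the inequality uses the convexity of $x^{q-1}$. We have
$$\big(|f^\pm_i|^q,\ |f^\pm_j|^q\big)=\alpha\,(1,y)\pm\gamma\,(1,-y).$$
The vectors $(1,y)$ and $(1,-y)$ both have length $\Psi(f)$. The angle $\vartheta$ between them satisfies $\sin\vartheta=2y/(1+y^2)\ge4/5$. This is where the failure of (8) is used. Since $\beta\ge49/50$, we get $\gamma\sin\vartheta\ge q/3$. Moreover,
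$$\frac{\Psi(f^\pm)}{\Psi(f)}\ge\sqrt{(\alpha\pm\gamma\cos\vartheta)^2+\gamma^2\sin^2\vartheta}.$$
Averaging over the two signs, and using the convexity of the Euclidean norm and then $\alpha\le1$, we obtain
$$\frac{\Psi(f^+)+\Psi(f^-)}{2\Psi(f)}\ge\sqrt{\alpha^2+\frac{q^2}9}\ge\alpha+\frac{q^2}{20}.\tag{12}$$

*Step 4: conclusion.* Average (9) over $f^+$ and $f^-$, and insert (11) and (12). Since $\alpha+q^2/20\le3/2$, this gives
$$\alpha+\frac{q^2}{40}\ge\Big(1-\frac{q^2}{100}\Big)\Big(\alpha+\frac{q^2}{20}\Big)\ge\alpha+\frac{7q^2}{200},$$
which is false. This proves (8).

The variables have unit variance, so the triangle inequality and (8) give
$$\|f\|\ge1-\sum_{a\ne i}|f_a|\ge\frac12 .$$
Therefore $J(u)\ge J(f)\ge2^{-\varepsilon}$ for every $u\ne0$. If some coordinate of $u$ equals 1, then $\Phi/\Psi\le k$ and $\varepsilon\le1$ imply
$$\|u\|\ge\tfrac12k^{-1/\varepsilon}\ge(2k)^{-1/\varepsilon}\ge2^{-\ell/\varepsilon}.$$
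Every conditional variance in the theorem is thus at least $\exp(-200\log2\cdot\ell^3\log B)$. Since $K\ge1$ and $25\ell\ge50$,
$$\log B\le\log3+\tfrac12\log2+K\log2\cdot\log(25\ell)\le1.07\,K\log(25\ell).$$
As $214\log2<150$, the proof is complete. ■

## V. The $r\ge3$ Case

Algorithm 1 only requires each pair to be observed together $n$ times. As noted in [1], larger measurements can serve many pairs at once through a covering design. An elementary covering suffices for our purposes.

**Corollary 1.** *For $2\le r\le p$, the $r$-sample complexity of the models of maximum degree at most $d$ that satisfy (B1) and (B2) is at most*
$$378\,L^4\,\frac{p^2}{r\,m^2}\log\frac{p^2}\delta .$$
*This bound is attained without interaction.*

*Proof:* Let $s=\lfloor r/2\rfloor\ge r/3$, and split $[p]$ into $\lceil p/s\rceil\ge2$ groups of size at most $s$. Measure the union of every two groups $n$ times. Each pair of variables lies in some union, and we compute $\widehat R_{ij}$ from one such union. Lemma 2 does not use independence between different pairs, so the proof of Theorem 1 is unchanged. Each variable lies in $\lceil p/s\rceil-1\le3p/r$ unions, and hence $n_{\rm tot}\le3np^2/r$. ■

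The factor $\binom p2/\binom r2$ in Corollary 1 of [1] counts measured subsets. It must be multiplied by $r$ to count scalars, and it then has the same order $p^2/r$ as above.

## VI. Lower Bounds for Active Learning from Size Constrained Measurements

We finally ask how far these guarantees could be improved, even with interaction. The proof below uses random matchings and a change of measure, in the tradition of the lower bounds in [13] and, for active learning, [14]. The dependence on $d$ comes from matching ill-conditioned blocks of variables instead of single variables.

**Theorem 3.** *Let $M\in[3/4,1)$ and $\delta\le1/4$. Let $n_0$ be the $r$-sample complexity of the models of maximum degree at most $d$ that satisfy (B1) and (B2).*

*(a) If $m\le1/3$ and $p\ge8$, then for every $r\ge2$,*
$$n_0\ge\frac{p^2}{128\,r\,m^2}\log\frac p{8\delta}.$$

*(b) If $r=2$, $m\le1/(3d)$ and $p\ge8d$, then*
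$$n_0\ge\Big(\frac d4\Big)^{c_M}\frac{p^2}{256\,m^2}\log\frac p{8d\delta},\qquad\text{where }c_M=2\log_2\frac M{2(1-M)}>1 .$$

Part (a) and Corollary 1 show that, for fixed $d$ and $M\ge3/4$, the $r$-sample complexity has order $p^2\log(p/\delta)/(rm^2)$. Part (b) shows that the factor $L^4$ in Theorem 1 cannot be replaced by $C(M)\,d^{\,c}$ with an absolute exponent $c$. The models used for (b) need not be faithful, so that part concerns the class of Theorem 1 and not the smaller class of [1].

*Proof:* Let $k=2^t$. For (a), take $t=0$. For (b), take the largest $t$ with $2k-1\le d$, so that $d/4<k\le d$. In both cases $m\le1/(3k)$ and $p\ge8k$.

*The models.* Put $\rho_0=2M-1\ge1/2$ and
$$H=\begin{pmatrix}1&\rho_0\\\rho_0&1\end{pmatrix}^{\otimes t},$$
with rows and columns indexed by $\{0,1\}^t$. The unit vector with entries $v_x=(-1)^{\sum_ax_a}/\sqrt k$ is an eigenvector of $H$ with eigenvalue $\lambda=(1-\rho_0)^t$. Set $\zeta=mM^{-t}\le1/3$.

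Divide the variables into $b=\lfloor p/k\rfloor$ blocks of size $k$, and let any remaining variables be independent standard Gaussians. Given a matching $\Gamma$ of the blocks, define $\Sigma_\Gamma$ as follows. Each block has covariance $H$, matched blocks have cross-covariance $\zeta\lambda vv^\intercal$, and all other cross-covariances vanish. Since $\lambda vv^\intercal\preceq H$,
$$(1-\zeta)\Sigma_\emptyset\preceq\Sigma_\Gamma\preceq(1+\zeta)\Sigma_\emptyset.\tag{13}$$

*Verification of (B1).* For any two variables $i,j$, there is a diagonal sign matrix $\sigma$ with $\sigma_{ii}=-\sigma_{jj}$ and
$$\sigma\Sigma_\emptyset\sigma\preceq\frac{1+\rho_0}{1-\rho_0}\,\Sigma_\emptyset=\frac M{1-M}\,\Sigma_\emptyset .$$
If $i$ and $j$ share a block, choose a binary coordinate $a$ in which their indices differ, and use the signs $(-1)^{x_a}$ on that block. This replaces $\rho_0$ by $-\rho_0$ in one tensor factor. Otherwise, negate the whole block of $i$, or $i$ alone if it lies in no block.

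By (13), $\sigma\Sigma_\Gamma\sigma\preceq\frac{2M}{1-M}\Sigma_\Gamma\preceq K\Sigma_\Gamma$. This inequality passes to principal submatrices and to Schur complements. Applied to the conditional covariance of $(X_i,X_j)$ given $X_S$, it says that $(1+|\rho_{ij|S}|)/(1-|\rho_{ij|S}|)\le K$. That is, $|\rho_{ij|S}|\le M$.

*Verification of (B2).* The precision matrix of two matched blocks has diagonal blocks $H^{-1}+\frac{\zeta^2}{\lambda(1-\zeta^2)}vv^\intercal$ and off-diagonal blocks $-\frac{\zeta}{\lambda(1-\zeta^2)}vv^\intercal$. Writing $|x-y|$ for Hamming distance,
$$(1-\rho_0^2)^t(H^{-1})_{xy}=(-\rho_0)^{|x-y|},\qquad(1-\rho_0^2)^t\,\frac{v_xv_y}\lambda=(-1)^{|x-y|}M^t .$$
These two terms have the same sign. After scaling by $(1-\rho_0^2)^t$, the diagonal entries of the precision matrix are at most $1/(1-\zeta^2)$. So the partial correlation of two variables given all the others has magnitude at least $(1-\zeta^2)\rho_0^t\ge8/(9k)\ge m$ within any block, and at least $\zeta M^t=m$ across matched blocks. By (3), shrinking the conditioning set to $N(i)\setminus\{j\}$ cannot decrease this magnitude, which proves (B2). The graph $E_\Gamma$ consists of cliques on the unmatched blocks and on the matched pairs of blocks. It has degree at most $2k-1\le d$, and it determines $\Gamma$.

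*Information required.* Let $u=\lceil b/4\rceil\ge p/(8k)$. Draw $\Gamma$ uniformly among matchings with $u-1$ edges, and draw $e$ uniformly among pairs of blocks that $\Gamma$ leaves unmatched. More than $b/2$ blocks are unmatched, so there are at least $b^2/16\ge p^2/(64k^2)$ choices for $e$.

Fix an algorithm as in Definition 1, and let $P_\Gamma$ be the law of its transcript and output under $\Sigma_\Gamma$. When the data come from $\Sigma_\Gamma$, the event $\{\widehat E=E_\Gamma\}$ has probability at least $1-\delta$. When they come from $\Sigma_{\Gamma+e}$, its probability, averaged over $(\Gamma,e)$, is at most $\delta/u$. Indeed, given $\Gamma+e$, the edge $e$ is uniform among its $u$ edges, and these choices correspond to $u$ distinct incorrect outputs. The data processing inequality now gives
$$\mathbb E_{\Gamma,e}\,\mathrm{KL}(P_\Gamma\,\|\,P_{\Gamma+e})\ge(1-\delta)\log\frac u\delta-\log2\ge\frac14\log\frac u\delta.\tag{14}$$

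*Information available.* A measurement of $X_S$ has the same law under $\Sigma_\Gamma$ and $\Sigma_{\Gamma+e}$ unless $S$ meets both blocks of $e$. Since $k=1$ or $r=2$, the set $S$ then contains exactly one variable from each of them. These two variables are independent of the rest of $X_S$ under both models. Their correlation is $0$ under the first and $\pm s$ under the second, where $s=\zeta\lambda/k\le1/3$. The divergence is
$$\frac{s^2}{1-s^2}+\frac12\log(1-s^2)\le s^2 .$$
A given $S$ is informative for at most $\binom{|S|}2\le r|S|/2$ choices of $e$. By the chain rule, with all expectations taken under $P_\Gamma$,
$$\sum_e\mathrm{KL}(P_\Gamma\,\|\,P_{\Gamma+e})\le\frac{r\,n_0\,s^2}2 .$$
The left side of (14) is therefore at most $32\,rn_0\zeta^2\lambda^2/p^2$. Since $\zeta^2\lambda^2=m^2k^{-c_M}$, we conclude that
$$n_0\ge k^{c_M}\,\frac{p^2}{128\,r\,m^2}\log\frac p{8k\delta}.$$
Substituting the two choices of $k$ proves (a) and (b). ■
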